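# How Accurate Must Gradient Transport Be? Stability Thresholds for Decision-Focused Learning under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient transport corrects a delayed hypergradient without solving the inner problem again. Amoh, Parker and Marrero report that it keeps the largest stable learning rate constant as the delay grows. We determine when this can be guaranteed. Suppose that transport leaves a fraction $\rho$ of the staleness error and that at most $\sigma$ rounds await feedback. For $L$-smooth convex objectives, the largest stable learning rate is $L^{-1}\min\{1,e^{\Theta(1/\rho^2)}/\sigma\}$, up to a constant factor. A delay-independent rate is therefore possible exactly when $\rho=O(1/\sqrt{\log\sigma})$. The lower bound is a strongly convex quadratic bilevel problem that converges under every constant delay and diverges under a periodic one. Without convexity the threshold is $\rho=\Theta(1/\sqrt\sigma)$. Between the two thresholds convex problems converge, but a scalar quadratic can incur regret $e^{\Omega(\sigma\rho^2)}$. Deploying parameters with a fixed lag removes these failures whenever $\rho<1/2$.

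## 1 Introduction

Decision-focused learning trains a predictor through the optimization problem that turns its forecasts into decisions. When outcomes arrive late, the stored inner solution belongs to parameters that the learner has since changed. With $\sigma$ rounds outstanding, uncorrected gradient descent needs a learning rate of order $1/\sigma$.

IGT-OMD [1] re-evaluates each late hypergradient at the current parameters, keeping the stored inner solution and adjoint fixed. In its control experiment, the largest stable learning rate is the same at every tested constant delay from 1 to 100. Its authors argue that queue length governs stability and that constant delays are the worst case. Their stability certificate [1, Proposition 1] is local, and it assumes that $\sigma$ times the norm of a delay-coupling matrix is below the smallest curvature. We ask how far a guarantee of this kind can be extended.

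**Why variable delays are harder.** Under a constant delay, each iterate after the first is deployed once. Under variable delays, the learner can fill its whole queue at one bad iterate. Errors released from the queue on geometrically spaced time scales then accumulate in orthogonal directions and produce a worse iterate. A queue of length $\sigma$ supports about $\log\sigma$ time scales, so the error can be amplified by $\sqrt{\log\sigma}$.

**Why convexity limits the damage.** We prove a moment inequality for inexact gradient descent. It shows that no smooth convex objective permits amplification of a larger order, whatever its dimension or condition number.

**Contributions.** **(1)** *Convex threshold.* Accuracy $\rho\asymp1/\sqrt{\log\sigma}$ is sufficient for a delay-independent learning rate (Theorem 1) and necessary already on quadratics (Theorem 2). **(2)** *Nonconvex threshold.* For general smooth objectives, the largest stable rate is $\Theta(1/(L(1+\rho^2\sigma)))$ (Theorem 3). **(3)** *Regret.* A stable rate can give regret exponential in $\rho^2\sigma$ (Theorem 4). Lagged deployment prevents this (Proposition 1).

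### 1.1 Related Work

Table 1 summarizes the thresholds. Gradient transport [2] and delay compensation [3] both correct an old gradient toward the current one. Without correction, the inverse relation between learning rate and delay is well understood [4, 5]. Guarantees in terms of queue length were obtained with delay-adaptive steps or bounded gradients in [6, 7], and recently for plain constant steps in [8]. Theorem 3(a) at $\rho=1$ is a result of that type, and we claim no novelty for this case. Relatively inexact gradient descent [9] measures the error against the current gradient, so it does not cover errors inherited from earlier iterates.

The closest general tool is the $\ell_2$ small-gain analysis of varying delays, as in [10]. Since one iterate may be deployed $\sigma+1$ times, it requires $\rho=O(\sigma^{-1/2})$ here. At a given accuracy, Theorem 1 allows exponentially longer queues.

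Several ideas in our proofs have classical sources. Our moment inequality is a discrete, nonlinear form of maximal regularity. That property is known in $L^2$ for convex gradient flows [11] and in $L^p$ for linear ones [12], and it fails in the supremum norm [13]. Theorem 1(b) uses the suffix-averaging argument of Shamir and Zhang [14]. The choice of signs in Theorem 2 resembles the divergence argument for chaotic relaxation [15], although our delays act on whole vectors and cannot select coordinates. Buffering to make a variable delay constant goes back at least to [16].

**Table 1.** Accuracy at which a learning rate of order $1/L$ ceases to be stable.

| Delay pattern | Objective | Threshold for $\rho$ | Result |
|---|---|---|---|
| Any constant delay | Smooth | $1/2$ | Proposition 1 (classical argument) |
| Queue length $\le\sigma$ | Convex, or quadratic | $\Theta(1/\sqrt{\log\sigma})$ | Theorems 1 and 2 |
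| Queue length $\le\sigma$ | Smooth | $\Theta(1/\sqrt\sigma)$ | Theorem 3 |

## 2 Problem Formulation

### 2.1 Online Bilevel Optimization with a Bounded Queue

For $\theta\in\mathbb R^p$, let
$$w^*(\theta)=\arg\min_w\mathcal L_{\rm model}(w;\theta),\qquad F(\theta)=\mathcal L_{\rm true}(w^*(\theta);\theta),\qquad F^*=\inf F.$$
As in the stability analysis of [1], the objective is fixed, inner solves are exact, and no constraint is active.

In round $t$ the learner deploys parameters $\theta_t$, which we call the *anchor* of that round. Its feedback arrives in round $t+d_t$, where $0\le d_t<\infty$. A *schedule* specifies the delays and the order of arrivals within each round. It has *queue length at most $\sigma$* if $|\{s\le t:s+d_s>t\}|\le\sigma$ for all $t$. The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\bigl(F(\theta_t)-F^*\bigr).$$

### 2.2 Transport Accuracy

A *transport rule* $\mathsf T(\theta,\theta')$ estimates $\nabla F(\theta)$ from feedback anchored at $\theta'$. It is *$\rho$-accurate* if
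$$\|\mathsf T(\theta,\theta')-\nabla F(\theta)\|\le\rho\,\|\nabla F(\theta')-\nabla F(\theta)\|\quad\text{for all }\theta,\theta'.\tag{1}$$
The uncorrected gradient has $\rho=1$, and a fresh inner solve has $\rho=0$.

The *frozen-adjoint rule* of [1] stores the inner solution $w'$ and adjoint $v'$ computed at $\theta'$, and returns
$$\mathsf T(\theta,\theta')=\nabla_\theta\mathcal L_{\rm true}(w';\theta)-[\nabla_\theta\nabla_w\mathcal L_{\rm model}(w';\theta)]^\top v'.$$
All our examples use this rule with
$$\mathcal L_{\rm model}=\tfrac12\|w-\theta\|^2,\qquad\mathcal L_{\rm true}=F_1(\theta)+F_2(w).\tag{2}$$
In this case $F=F_1+F_2$ and $\mathsf T(\theta,\theta')=\nabla F_1(\theta)+\nabla F_2(\theta')$.

**Quadratic problems.** Suppose that both losses are quadratic and $H=\nabla^2F\succ0$. The frozen-adjoint rule is then affine in $\theta$ with slope $A=\nabla^2_{\theta\theta}\mathcal L_{\rm true}$, and it is exact at $\theta=\theta'$. Hence
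$$\mathsf T(\theta,\theta')=\nabla F(\theta)+B(\theta'-\theta),\qquad B=H-A.$$
Let $C=H^{-1/2}BH^{-1/2}$. We call $\|C\|$ the *stale fraction* of the curvature. It is a property of the problem and does not shrink as $\sigma$ grows.

In the variable $z=H^{-1/2}(\theta-\theta^*)$, where $\theta^*$ minimizes $F$, the step $\theta\mapsto\theta-\eta\mathsf T(\theta,\theta')$ becomes
$$z\mapsto z-\eta\,[Hz+C(Hz'-Hz)].\tag{3}$$
This is a step on $\frac12z^\top Hz$ with a $\|C\|$-accurate rule. Our stability guarantees therefore also cover quadratic bilevel problems with stale fraction at most $\rho$.

## 3 Transported Gradient Descent

### 3.1 Per-Round Procedure

> **Algorithm 1.** Start from $x=x_0$. In each round $t$:
> 1. Deploy $\theta_t=x$.
> 2. For each round $s$ whose feedback arrives, in order of arrival, set $x\leftarrow x-\eta\,\mathsf T(x,\theta_s)$.

Let $x_k$ be the parameters after $k$ updates. Then
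$$x_{k+1}=x_k-\eta\,\mathsf T(x_k,x_{\tau_k}),\qquad0\le\tau_k\le k,$$
where $x_{\tau_k}$ is the anchor used by update $k$. The *staleness* of this update is $k-\tau_k$.

A schedule can equally be described as a sequence of two operations: *deploy* the current point, or *apply* a pending anchor. The queue length is at most $\sigma$ exactly when at most $\sigma+1$ anchors are ever pending. Each update removes one anchor, so
$$|\{k:\tau_k\le j<k\}|\le\sigma\quad\text{for every }j.\tag{4}$$

### 3.2 Relation to IGT-OMD

Algorithm 1 keeps the re-evaluation step of IGT-OMD and omits two other features of its pseudocode. Each of them alone forces $\eta=O(1/\sigma)$, even with exact transport on $F(x)=Lx^2/2$.

First, summing $\sigma$ simultaneous arrivals into one step multiplies $x$ by $1-\eta L\sigma$. Second, a buffer of $\sigma$ already-arrived gradients adds $\sigma L(x_k-x_{k-1})$ to the update direction. The characteristic polynomial is then $z^2-(1-\eta L-\eta L\sigma)z-\eta L\sigma$, which has a root below $-1$ once $\eta L(1+2\sigma)>2$.

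## 4 Theoretical Analysis

We state the results here and prove them in Appendix B.

### 4.1 Assumptions

Throughout, $F$ is bounded below and has an $L$-Lipschitz gradient. We take $0<\rho\le1$, $0<\eta\le1/L$ and an integer $\sigma\ge1$. The guarantees assume (1). We write
$$g_k=\nabla F(x_k),\qquad\Delta=F(x_0)-F^*,\qquad\lambda=\eta L\sigma.$$

A learning rate is *stable* for a class of objectives if $g_k\to0$ for every objective in the class, every $\rho$-accurate rule, every $x_0$, and every schedule with queue length at most $\sigma$. Let $\eta^*$ be the supremum of those $\eta_0\le1/L$ for which all rates in $(0,\eta_0]$ are stable. Subscripts distinguish the smooth, convex and strongly convex quadratic classes, each taken over all dimensions.

### 4.2 Convergence on Convex Objectives

We begin with the accuracy that suffices under convexity.

**Theorem 1 (Logarithmic accuracy suffices).** *Let $F$ be convex.*

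*(a) Suppose the queue length is at most $\sigma$, and put $q=2+\ln(1+\lambda)$. If $32q\rho^2\le1$, then*
$$\sum_{k\ge0}\|g_k\|^{2q}\le\frac{4q\Delta}{\eta}\,\|g_0\|^{2q-2}.$$
*In particular, $g_k\to0$.*

*(b) Suppose $F$ is $\mu$-strongly convex and every update has staleness at most an integer $d\ge1$. If $64\rho^2(1+\ln d)\le1$, then*
$$F(x_K)-F^*\le\Bigl(1+\frac{\eta L}{\gamma}\Bigr)e^{-\gamma K}\Delta,\qquad\gamma=\min\Bigl\{\frac{\eta\mu}2,\frac1{4d}\Bigr\}.$$

Part (a) is global and places no bound on individual delays. Part (b) shows that the larger step is useful. At $\eta=1/L$ the error decays on the time scale $L/\mu+d$, whereas uncorrected delayed gradient descent has time scale $dL/\mu$ [4].

### 4.3 Staleness Amplification Lower Bound

Could a small constant $\rho$ suffice for every queue length? The next theorem rules this out.

**Theorem 2 (Logarithmic accuracy is necessary).** *For every $\rho$ and $\eta$ there is a quadratic bilevel problem with $0\prec H\preceq LI$, stale fraction at most $\rho$, and dimension less than $162/\rho^2$, with the following property. For some $x_0$ and some eventually periodic schedule, Algorithm 1 with the frozen-adjoint rule has unbounded iterates. The schedule starts from an empty queue, and both its queue length and its staleness are at most*
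$$\frac{e^{162/\rho^2}}{\eta L}.$$

At $\eta=1/L$, the accuracy conditions in both parts of Theorem 1 are thus optimal up to constant factors. If $\rho<1/2$, the same problem converges under every constant delay, by (3) and Proposition 1 below. Constant delays are therefore not the worst case for stability.

### 4.4 Nonconvex Objectives

Neural predictors rarely give a convex $F$, so we next drop that assumption.

**Theorem 3 (Nonconvex threshold).**

*(a) Suppose the queue length is at most $\sigma$. If $\eta L(1+2\rho^2\sigma)<1$, then $\sum_k\|g_k\|^2<\infty$. If $\eta L(1+2\rho^2\sigma)\le1/2$, the sum is at most $5\Delta/\eta$.*

*(b) If $\lambda\rho^2\ge9$, there are a scalar bilevel problem with a $\rho$-accurate frozen-adjoint rule and a schedule with queue length and staleness at most $\sigma$ such that $|F'(\theta_t)|=1$ in every round.*

**Corollary 1 (Largest stable learning rate).**
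$$\min\Bigl\{1,\frac{e^{1/(32\rho^2)}}{30\,\sigma}\Bigr\}\le L\eta^*_{\rm convex}\le L\eta^*_{\rm quadratic}\le\frac{e^{162/\rho^2}}{\sigma},$$
$$\frac1{1+2\rho^2\sigma}\le L\eta^*_{\rm smooth}\le\frac9{\rho^2\sigma}.$$

Until the rate reaches $1/L$, transport enlarges it by a factor polynomial in $1/\rho$ in general and exponential in $1/\rho^2$ under convexity. At fixed $\rho$, the rate still eventually decays as $1/\sigma$. In particular, for fixed $\eta_0$ and $\beta$, the limiting value $\eta_0/\sqrt{1+\beta\sigma}$ of the step size in [1] lies outside the stable range for large $\sigma$.

### 4.5 Regret in the Stable Range

Queue length alone controls stability in Theorem 1(a). It controls regret well only at smaller learning rates.

**Theorem 4 (Exponential regret).**

*(a) If $F$ is $\mu$-strongly convex, the queue length is at most $\sigma$, and $\eta L(1+2\rho^2\sigma)\le1/2$, then for all $T$,*
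$$\mathrm{Regret}_T\le\frac{5(1+\lambda)\Delta}{2\eta\mu}.$$

*(b) If $\lambda\rho^2\ge90$, there are a scalar quadratic bilevel problem with $\mu\ge L/2$ and a $\rho$-accurate frozen-adjoint rule, a schedule with queue length at most $\sigma$, and a horizon $T$ such that $\Delta>0$ and*
$$\mathrm{Regret}_T\ge\frac{\Delta}{\eta L}\,e^{\lfloor\lambda\rho^2/90\rfloor}.$$

Take $\eta=1/L$ and the largest $\rho$ allowed by Theorem 1(a). Every convex problem then converges, yet the regret can be $e^{\Omega(\sigma/\log\sigma)}\Delta$.

### 4.6 Constant Delays and Lagged Deployment

All three hard instances deploy a single iterate many times. A learner that knows $\sigma$ can prevent this. Under *lagged deployment*, step 1 of Algorithm 1 becomes
$$\theta_t=x_{\max\{t-1-\sigma,\,0\}}.$$
Between $t-1-\sigma$ and $t-1$ updates precede round $t$, so this point is among the last $\sigma+1$ iterates. When $d_t\equiv\sigma$, lagged and ordinary deployment coincide.

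**Proposition 1 (Constant accuracy under a fixed lag).**

*(a) Let $\rho<1/2$. With lagged deployment, every schedule with queue length at most $\sigma$ gives*
$$\sum_k\|g_k\|^2\le\Gamma:=\frac{2(1+2\rho^2\lambda)\Delta}{\eta(1-4\rho^2)}.$$
*If $F$ is $\mu$-strongly convex, then $\mathrm{Regret}_T\le\sigma\Delta+\Gamma/(2\mu)$.*

*(b) If $\rho>1/2$, then for every $\eta$ a scalar quadratic problem with a $\rho$-accurate rule diverges under all sufficiently long constant delays.*

## 5 Conclusion

The accuracy needed for a delay-independent learning rate depends on the delay pattern and on convexity. It is a constant under constant delays, of order $1/\sqrt{\log\sigma}$ for convex objectives under a bounded queue, and of order $1/\sqrt\sigma$ without convexity. Constant-delay experiments test only the first of these regimes. Lagged deployment extends its guarantee to every bounded queue.

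**Limitations and Future Work.** The constants $1/32$ and $162$ are far apart, so Theorem 2 settles the asymptotic law without predicting failure at practical queue lengths. Our lower bounds concern Algorithm 1, and Proposition 1 shows that a modified learner can avoid them. We do not treat gradient noise, inexact inner solves or projections, and we report no experiments. The sharp constant in the convex threshold remains open.

## Appendix A: Notation and Background

We write
$$a=\eta L,\qquad h_k=\|g_k\|^2,\qquad\hat g_k=\mathsf T(x_k,x_{\tau_k}),\qquad\xi_k=\hat g_k-g_k.$$
Condition (1) reads $\|\xi_k\|\le\rho\|g_k-g_{\tau_k}\|$.

The following facts are standard [17, Section 2.1]. Smoothness gives $h_k\le2L(F(x_k)-F^*)$ and
$$F(x_{k+1})\le F(x_k)-\frac\eta2\Bigl(h_k+(1-a)\|\hat g_k\|^2-\|\xi_k\|^2\Bigr).\tag{5}$$
Summing (5) over $k<n$ and using $h_n\le\frac2\eta(F(x_n)-F^*)$ yields
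$$\sum_{k=0}^nh_k\le\frac{2\Delta}\eta+\sum_{k=0}^{n-1}\|\xi_k\|^2.\tag{6}$$
If $F$ is convex, then since $\eta\le1/L$,
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\eta2\|\nabla F(y)-\nabla F(x)\|^2.\tag{7}$$
If $F$ is $\mu$-strongly convex, then $h_k\ge2\mu(F(x_k)-F^*)$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1 (Convex Convergence)

The first two lemmas hold for arbitrary errors $\xi_k$. The third accounts for the queue.

**Lemma 1 (Window inequality).** *If $F$ is convex, then for $0\le s<n$,*
$$\sum_{k=s+1}^nh_k\le(n-s)h_s+\sum_{k=s}^{n-1}\|\xi_k\|^2.$$

*Proof.* Inequality (7) with $x=x_k$ and $y=x_{k-1}$ gives
$$\frac{F(x_{k-1})-F(x_k)}\eta\ge\frac{h_{k-1}+h_k}2+\langle g_k,\xi_{k-1}\rangle.$$
Summing over $k$,
$$\frac{F(x_s)-F(x_n)}\eta\ge\sum_{k=s+1}^n\langle g_k,g_k+\xi_{k-1}\rangle+\frac{h_s-h_n}2.$$
We also have $(x_s-x_n)/\eta=\sum_{k=s+1}^n(g_k+\xi_{k-1})+g_s-g_n$. So (7) with $x=x_s$ and $y=x_n$ gives
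$$\frac{F(x_s)-F(x_n)}\eta\le\sum_{k=s+1}^n\langle g_s,g_k+\xi_{k-1}\rangle+\frac{h_s-h_n}2.$$
Therefore $\sum_{k=s+1}^n\langle g_k-g_s,g_k+\xi_{k-1}\rangle\le0$. The lemma follows from the identity
$$2\langle g_k-g_s,g_k+\xi_{k-1}\rangle=h_k-h_s-\|\xi_{k-1}\|^2+\|g_k-g_s+\xi_{k-1}\|^2.\qquad\square$$

**Lemma 2 (Moment inequality).** *If $F$ is convex, then for $q\ge2$ and $K\ge0$,*
$$\sum_{k=0}^Kh_k^q\le\frac{2q\Delta}\eta h_0^{q-1}+q\sum_{k=1}^K\|\xi_{k-1}\|^2h_k^{q-1}.$$

*Proof.* Fix $y>0$ and split $\{0\le k\le K:h_k>y\}$ into maximal runs of consecutive integers. A run $\{s+1,\dots,n\}$ with $s\ge0$ has $h_s\le y$. By Lemma 1, the sum of $h_k-y$ over this run is at most the sum of $\|\xi_{k-1}\|^2$ over it. A run containing $0$ occurs only if $y<h_0$, and we bound it by (6). Hence
$$\sum_{k=0}^K(h_k-y)_+\le\frac{2\Delta}\eta\mathbf 1[y<h_0]+\sum_{k=1}^K\|\xi_{k-1}\|^2\,\mathbf 1[y<h_k].$$
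Multiply by $q(q-1)y^{q-2}$ and integrate over $y>0$. $\square$

**Lemma 3 (Counting anchors).** *Under (4), for $r\ge2$,*
$$\sum_{k<K}\|g_{\tau_k}\|^r\le\sum_{k<K}\|g_k\|^r+r\lambda\sum_{k<K}\|g_k\|^{r-1}\|\hat g_k\|.$$

*Proof.* Convexity of $u\mapsto u^r$ and smoothness of $F$ give
$$\|g_j\|^r-\|g_{j+1}\|^r\le ra\|g_j\|^{r-1}\|\hat g_j\|.$$
Sum over $\tau_k\le j<k$ and then over $k<K$. By (4), each $j$ occurs at most $\sigma$ times. $\square$

**Main proof of part (a).** Fix $K$ and let $r=2q$. Define $X,Y,E\ge0$ by
$$X^r=\sum_{k\le K}\|g_k\|^r,\qquad Y^r=\sum_{k<K}\|g_{\tau_k}\|^r,\qquad E^r=\sum_{k<K}\|\xi_k\|^r.$$
By (1) and Minkowski's inequality, $E\le\rho(X+Y)$.

**Step 1 (anchors are comparable to iterates).** Lemma 3 and Hölder's inequality give
$$Y^r\le X^r+r\lambda X^{r-1}(X+E).$$
If $Y>X$, then $X+E\le3Y$, and so $Y^{r-1}\le(1+3r\lambda)X^{r-1}$. Since $q\le2e^{q-2}$,
$$1+3r\lambda\le6q(1+\lambda)=6qe^{q-2}\le12e^{2(q-2)}\le3^{r-1}.$$
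Thus $Y\le3X$ in all cases, and $E\le4\rho X$.

**Step 2 (absorbing the error).** Lemma 2 and Hölder's inequality give
$$X^r\le\frac{2q\Delta}\eta h_0^{q-1}+qE^2X^{r-2}\le\frac{2q\Delta}\eta h_0^{q-1}+16q\rho^2X^r.$$
The last coefficient is at most $1/2$. Rearrange and let $K\to\infty$. $\square$

**Main proof of part (b).** For $k<0$, set $h_k=h_0$ and $\xi_k=0$. The inequality of Lemma 1 then holds for all integers $s<n$. Let $M_k=\max_{k-d\le j\le k}h_j$, so that $\|\xi_k\|^2\le4\rho^2M_k$.

**Step 1 (peaks against averages).** Fix $n$. Let $U=\max_{n-d\le k<n}\|\xi_k\|^2$, and let $\bar h_j$ be the mean of $h_{n-j+1},\dots,h_n$. For $1\le j<d$, Lemma 1 gives $\bar h_j\le h_{n-j}+U$, and hence $\bar h_j\le\bar h_{j+1}+U/(j+1)$. Therefore $h_n\le\bar h_d+U\ln d$. Maximizing over $k-d\le n\le k$ gives
$$M_k\le\frac1d\sum_{j=k-2d+1}^kh_j+4\rho^2(\ln d)\,(M_k+M_{k-d}+M_{k-2d}).$$

**Step 2 (weighted sums).** Let $\mathcal M=\sum e^{\gamma k}M_k$ and $\mathcal H=\sum e^{\gamma k}h_k$, both over $-\infty<k<K$. These sums are finite. Since $e^{2\gamma d}\le2$, Step 1 yields
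$$\mathcal M\le4\mathcal H+20\rho^2(\ln d)\,\mathcal M.$$
It follows that $\mathcal M\le8\mathcal H$ and
$$\sum_{k<K}e^{\gamma k}\|\xi_k\|^2\le32\rho^2\mathcal H\le\mathcal H/2.$$

**Step 3 (descent).** Put $f_k=F(x_k)-F^*$. By (5) and strong convexity,
$$f_{k+1}\le e^{-\gamma}f_k+\frac\eta4\bigl(2\|\xi_k\|^2-h_k\bigr).$$
Multiply by $e^{\gamma k}$ and sum over $0\le k<K$. By Step 2,
$$e^{\gamma(K-1)}f_K\le e^{-\gamma}\Delta+\frac\eta4\sum_{k<0}e^{\gamma k}h_0\le e^{-\gamma}\Delta+\frac{\eta L\Delta}{2\gamma}.$$
The claim follows because $e^\gamma\le2$. $\square$

### B.2 Proof of Theorem 2 (Lower Bound)

The queue will store the signed columns of a Hadamard matrix. Applying one such anchor pushes a single coordinate. Each coordinate relaxes on its own time scale, so successive pushes can assemble a larger copy of any signed column.

**Step 1 (the instance).** Let $m$ be the power of two with $81/\rho^2\le m<162/\rho^2$. Then $m\ge128$. Let $W$ be the Sylvester–Hadamard matrix of order $m$. It is symmetric, has entries $\pm1$, and satisfies $W^2=mI$. Its columns $c_i$ therefore satisfy $Wc_i=me_i$.

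Set $n=\lceil2/a\rceil\le3/a$. Let $n_1=n$ and $n_i=2^{i-2}n$ for $2\le i\le m$. Then
$$n_i=n_1+\dots+n_{i-1}\quad(i\ge2),\qquad\sum_in_i=2^{m-1}n.$$
Define $\alpha_i\in(0,1)$ by
$$(1-\alpha_1)^{n_1}=\tfrac34,\qquad(1-\alpha_i)^{n_i}=\tfrac12\quad(i\ge2).$$
The bounds $1-j\alpha\le(1-\alpha)^j\le e^{-j\alpha}$ give $1/(4n_i)\le\alpha_i\le1/n_i$. In particular,
$$\frac1{2^mn}\le\alpha_i\le\frac1n\le\frac a2.$$
Let
$$D=\operatorname{diag}(\alpha_i),\qquad P=\frac{\rho}{2\sqrt m}W,\qquad A=D/\eta,\qquad B=-A^{1/2}PA^{1/2}.$$
Use (2) with $F_1(\theta)=\frac12\theta^\top A\theta$ and $F_2(w)=\frac12w^\top Bw$. Since $\|P\|=\rho/2$, the Hessian $H=A+B$ satisfies
$$\tfrac12A\preceq H\preceq\tfrac32A\preceq LI,\qquad-\rho H\preceq B\preceq\rho H.$$
So the stale fraction is at most $\rho$.

In the coordinates $y=A^{1/2}x$, applying an anchor $y'$ performs the update
$$y\leftarrow(I-D)y+DPy'.\tag{8}$$
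An *undelayed update* deploys the current point and applies it at once. It multiplies $y$ by $S=A^{1/2}(I-\eta H)A^{-1/2}$. The eigenvalues of $\eta H$ lie in $[1/(2^{m+1}n),\,3/4]$. Hence $I-S$ is invertible, and for $N=m^32^{m+1}n$,
$$\delta:=\|S^N\|\le2^{m/2}e^{-m^3}.\tag{9}$$

**Step 2 (the schedule).** Fix an order on the $2m$ labels $\mathcal V=\{\pm c_1,\dots,\pm c_m\}$. A *bank* is a list of points $\mathbf y=(y^v)_{v\in\mathcal V}\in\mathbb R^{2m^2}$. The queue *holds* this bank if it consists of $mn_i$ copies of each of $y^{c_i}$ and $y^{-c_i}$, for every $i$, and the current point is the last entry of the bank.

A *generation* replaces the held bank with a new one. For each $v\in\mathcal V$ in order, it does the following.

1. Perform $N$ undelayed updates.
2. For $i=m,m-1,\dots,1$, apply $n_i$ copies of the old anchor with label $v_ic_i$. Call this phase $i$.
3. Take the current point as the new $y^v$, and deploy the number of copies required for label $v$.

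For each $i$, exactly $m$ labels have $v_i=1$ and exactly $m$ have $v_i=-1$. A generation therefore uses every old anchor exactly once and ends holding the new bank. The new bank is $\Phi\mathbf y$ for a fixed linear map $\Phi$.

A bank occupies $m2^mn$ anchors, so the queue length is at most $m2^{m+1}n$. A generation has $2m(N+2^{m-1}n)\le5m^42^mn$ updates. Each anchor is applied by the end of the generation after its deployment. Since $m\ge128$, both queue length and staleness are at most
$$10m^42^mn\le\frac{30m^42^m}a\le\frac{e^m}a\le\frac{e^{162/\rho^2}}{\eta L}.$$

**Step 3 (an idealized generation expands).** Let $\Phi_0$ be the map obtained by replacing item 1 with a reset of the current point to $0$. Consider the bank $y^v=v$. While entry $v$ is being built, the input to (8) in phase $i$ is
$$P(v_ic_i)=v_i\frac{\rho\sqrt m}2\,e_i.$$
Coordinate $i$ is therefore zero before phase $i$.

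For $i\ge2$, it reaches half of $v_i\rho\sqrt m/2$ during that phase. The remaining $n_1+\dots+n_{i-1}=n_i$ updates halve it again. Coordinate $1$ reaches one quarter of $v_1\rho\sqrt m/2$ in the final phase. The new entry is thus $\Lambda v$, where
$$\Lambda=\frac{\rho\sqrt m}8\in\Bigl[\frac98,2\Bigr].$$
So $\Lambda$ is an eigenvalue of $\Phi_0$.

**Step 4 (the actual generation expands).** By (8), each of the $2m^2$ coordinates of $\Phi_0\mathbf y$ is a combination of coordinates of the vectors $Py^u$, with nonnegative weights summing to at most one. Each is therefore at most $\|\mathbf y\|/2$ in absolute value, and $\|\Phi_0\|\le m$.

Entry $v$ of $(\Phi-\Phi_0)\mathbf y$ is $(I-D)^{2^{m-1}n}S^N$ times the point from which the construction of that entry began. These starting points are the last old entry and the first $2m-1$ new entries. Hence
$$\|(\Phi-\Phi_0)\mathbf y\|\le\delta\bigl(\|\mathbf y\|+\|\Phi\mathbf y\|\bigr).$$
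This gives $\|\Phi\|\le(m+\delta)/(1-\delta)\le2m$, and then $\|\Phi-\Phi_0\|\le3m\delta$.

The matrix $\Lambda I-\Phi$ thus has a singular value at most $3m\delta$, and all its singular values are at most $3m$. By (9) and $m\ge128$,
$$|\det(\Lambda I-\Phi)|\le\delta(3m)^{2m^2}<8^{-2m^2}.$$
Some eigenvalue of $\Phi$ is therefore at distance less than $1/8$ from $\Lambda$, and its modulus exceeds $1$. Consequently, the real banks with bounded orbit under $\Phi$ form a proper subspace.

**Step 5 (starting from an empty queue).** Choose an initial point $y_0$ and an index $1\le j\le2m$. Deploy $y_0$ for the first $j$ labels. If $j<2m$, perform one undelayed update and deploy $Sy_0$ for the remaining labels. The queue now holds
$$\mathbf b_j(y_0)=(\underbrace{y_0,\dots,y_0}_{j},Sy_0,\dots,Sy_0).$$
For $j\ge2$, the difference $\mathbf b_j(y_0)-\mathbf b_{j-1}(y_0)$ equals $(I-S)y_0$ in position $j$ and zero elsewhere. Since $I-S$ is invertible, these differences and the banks $\mathbf b_{2m}(y_0)$ span $\mathbb R^{2m^2}$.

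Some $\mathbf b_j(y_0)$ therefore has an unbounded orbit. Start with this bank and repeat generations forever. Every bank entry is an iterate, so the iterates are unbounded. $\square$

### B.3 Proof of Theorem 3 and Corollary 1

**Lemma 4 (A distance between gradients).** *Let $\mathsf d(u,v)$ be the infimum of $\int_0^1\|c(s)\|\,\|\dot c(s)\|\,ds$ over piecewise smooth paths $c$ from $u$ to $v$. Then $\mathsf d$ is symmetric, satisfies the triangle inequality, and*
$$\tfrac14\|u-v\|^2\le\mathsf d(u,v)\le\|u\|\,\|u-v\|+\tfrac12\|u-v\|^2.$$

*Proof.* Reversing and concatenating paths give the first two claims. The straight path gives the upper bound. Projecting a path onto the direction of $v-u$ does not increase its cost. The projected cost is at least the integral of $|x|$ over an interval of length $\|u-v\|$, which is at least $\|u-v\|^2/4$. $\square$

**Part (a).** Define
$$V_k=F(x_k)+2\eta\rho^2\sum_{j\ge k:\ \tau_j\le k}\mathsf d(g_k,g_{\tau_j}).$$
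Then $V_0=F(x_0)$ and $V_k\ge F^*$. Between $V_k$ and $V_{k+1}$ the sum changes in three ways.

- The term $j=k$ leaves. By Lemma 4 and (1), it contributed at least $\frac\eta2\|\xi_k\|^2$ to $V_k$.
- Terms with $\tau_j=k+1$ enter with value zero.
- At most $\sigma$ terms remain, by (4). Each distance grows by at most $\mathsf d(g_k,g_{k+1})\le a\|g_k\|\|\hat g_k\|+\frac{a^2}2\|\hat g_k\|^2$.

Put $\omega=2\rho^2\lambda$. Combining these changes with (5),
$$V_{k+1}-V_k\le-\frac\eta2\Bigl[\|g_k\|^2-2\omega\|g_k\|\|\hat g_k\|+(1-a-a\omega)\|\hat g_k\|^2\Bigr].$$
If $a+\omega<1$, then $1-a-a\omega>\omega^2$. The bracket is then a positive definite form, and summing gives $\sum_kh_k<\infty$.

If $a+\omega\le1/2$, then $a\omega\le1/16$. Using $2\|g_k\|\|\hat g_k\|\le\|g_k\|^2+\|\hat g_k\|^2$, the bracket is at least $\frac7{16}(\|g_k\|^2+\|\hat g_k\|^2)$. Hence
$$\sum_k\bigl(\|g_k\|^2+\|\hat g_k\|^2\bigr)\le\frac{5\Delta}\eta.\tag{10}$$

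**Part (b).** For $0<b\le\rho/2$, let $\ell=(1+b)^2/(bL)$ and define
$$F'(x)=\min\{L\operatorname{dist}(x,\ell\mathbb Z)-1,\ b\}.$$
Since $\ell\ge2(1+b)/L$, the integral of $F'$ over one period is $b\ell-(1+b)^2/L=0$. So $F$ is periodic and $L$-smooth. Use (2) with $F_1=(1-\rho)F$ and $F_2=\rho F$. The resulting rule is $\rho$-accurate.

Start at $x_0=0$. Repeatedly deploy $\sigma$ copies of the current point and then apply all of them. During the first batch,
$$x_{k+1}-x_k=\eta\bigl(\rho-(1-\rho)F'(x_k)\bigr)\in[\eta\rho/2,\ \eta].$$
Thus $x_\sigma\in[\eta\sigma\rho/2,\,\eta\sigma]$, and $x_\sigma$ depends continuously on $b$.

At $b=\rho/2$ we have $\ell\le9/(2\rho L)\le\eta\sigma\rho/2$. As $b\to0$, we have $\ell\to\infty$. Some $b$ therefore gives $x_\sigma=\ell$. By periodicity, every deployed point lies in $\ell\mathbb Z$, where $F'=-1$. $\square$

**Proof of Corollary 1.** The bounds on $\eta^*_{\rm smooth}$ follow from Theorem 3. The upper bound on $\eta^*_{\rm quadratic}$ follows from Theorem 2 and (3).

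For the lower bound on $\eta^*_{\rm convex}$, put $z=e^{1/(32\rho^2)}$. Theorem 1(a) covers $\lambda\le z/e^2-1$, and Theorem 3(a) covers $\lambda<1/3$. Finally,
$$\max\{z/e^2-1,\ 1/3\}\ge\frac z{4e^2}\ge\frac z{30}.\qquad\square$$

### B.4 Proof of Theorem 4 (Regret)

**Part (a).** Every deployed anchor is applied exactly once, so $\mathrm{Regret}_T\le\frac1{2\mu}\sum_kh_{\tau_k}$. Lemma 3 with $r=2$, together with (10), bounds this sum by $5(1+\lambda)\Delta/\eta$.

**Part (b).** Let $\mu=L/(1+\rho)$. Use (2) with $F_1(\theta)=L\theta^2/2$ and $F_2(w)=-\rho\mu w^2/2$. Then $F(\theta)=\mu\theta^2/2$, the rule is $\rho$-accurate, and
$$x_{k+1}=(1-a)x_k+\frac{a\rho}{1+\rho}\,x_{\tau_k}.$$
Start from $x_0=1$, so that all iterates are nonnegative. Let $n=\lceil1/a\rceil$. Applying $n$ copies of an anchor $u$ leaves the current point at or above $(1-e^{-1})\rho u/2\ge\rho u/4$.

Set $b=\lceil44/\rho^2\rceil$ and $m=\lfloor\lambda\rho^2/90\rfloor\ge1$. Define a recursive schedule in which $\mathrm{Run}(0)$ does nothing and, for $j\ge1$:

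> $\mathrm{Run}(j)$: Deploy $bn$ copies of the current point. Then repeat the following $b$ times: apply $n$ of these copies and call $\mathrm{Run}(j-1)$.

Execute $\mathrm{Run}(m)$, and continue afterwards without delay. The number of pending anchors is at most $mbn\le m(45/\rho^2)(2/a)\le\sigma$.

There are $b^{m-1}$ calls to $\mathrm{Run}(1)$. Each deploys $bn$ copies of a point of size at least $(\rho/4)^{m-1}$. By the end of $\mathrm{Run}(m)$, the regret is therefore at least
$$nb^m\Bigl(\frac{\rho^2}{16}\Bigr)^{m-1}\Delta\ge\frac\Delta a\Bigl(\frac{b\rho^2}{16}\Bigr)^m\ge\frac\Delta a\,e^m.\qquad\square$$

### B.5 Proof of Proposition 1 (Fixed Lag)

**Part (a).** The iterate $x_0$ is deployed $\sigma+1$ times, and every later iterate is deployed once. Hence $\sum_{k<n}h_{\tau_k}\le\sum_{k<n}h_k+\sigma h_0$. Substituting $\|\xi_k\|^2\le2\rho^2(h_k+h_{\tau_k})$ into (6) gives
$$(1-4\rho^2)\sum_{k\le n}h_k\le\frac{2\Delta}\eta+2\rho^2\sigma h_0.$$
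The first claim follows from $h_0\le2L\Delta$. The second follows from $\mathrm{Regret}_T\le\sigma\Delta+\sum_k(F(x_k)-F^*)$.

**Part (b).** We may assume $\rho<1$, since a more accurate rule also satisfies (1). Use (2) with $F(x)=Lx^2/2$, $F_1=(1-\rho)F$ and $F_2=\rho F$. Start from $x_0=1$, use the constant delay $d$, and set $x_k=1$ for $k<0$. With $c=1-a(1-\rho)$,
$$x_{k+1}=cx_k-a\rho\,x_{k-d}.$$
Let $\chi(z)=z^d(z-c)+a\rho$. If the iterates were bounded, then for $|z|>1$ the recursion would give
$$\chi(z)\sum_{k\ge0}(x_{k+1}-x_k)z^{-k}=-az^{d+1}.$$
So $\chi$ would have no zero with $|z|>1$.

As $d\to\infty$, however, $\chi(1+u/d)$ converges locally uniformly to $a((1-\rho)e^u+\rho)$. This function vanishes at $u=\ln\frac\rho{1-\rho}+i\pi$, which has positive real part. By Hurwitz's theorem, $\chi$ has a zero with real part greater than $1$ for all large $d$. The iterates are therefore unbounded. $\square$
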